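# One Bounded Descent Trajectory Determines the Objective: Noise-Free ZoRD with Random Learning Rates on Squared Exponential Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The ZoRD algorithm of Shu et al. (2023) runs gradient descent on the posterior mean of a Gaussian process (GP) and queries only its own iterates. Its convergence guarantee assumes that these queries keep reducing the uncertainty about the derivative. We prove that the trajectory does supply the required information in the following setting. The objective is drawn from a squared exponential GP on $\mathbb R^d$, and its values are exact. The algorithm starts from $d+1$ random points, makes a fixed number of unprojected updates per query, and draws its scalar learning rates from an arbitrarily short interval. Almost surely, if the iterates stay bounded, the estimated derivative converges to the true one *on all of* $\mathbb R^d$. If the usual step-size condition also holds, the iterates converge linearly to a stationary point, and the derivative error along the trajectory is eventually at most $\exp(-ct^{1+1/d})$. On every fixed ball the error is then eventually at most $\exp(-ct^{1/d}\ln t)$. No choice of $t$ queries reduces the posterior uncertainty there faster, apart from the constant $c$. The results are asymptotic, and $c$ depends on the run.

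## 1 Introduction

Zeroth-order (ZO) methods usually pay for derivatives with additional queries. Finite differences probe around each iterate, local Bayesian optimization adds informative batches, and interpolation methods repair the geometry of their sample sets. Shu et al. (2023) proposed to drop all such queries. Their algorithm, ZoRD, fits a GP to the past iterates, descends the posterior mean, and queries the point that it reaches.

Their proof of convergence needs a ratio $r$ to be less than one. This means that every query shrinks the derivative uncertainty by a fixed factor throughout the domain. For the squared exponential (SE) kernel in dimension $d\ge2$, this never holds (Prop. 1). The question behind the algorithm therefore remains: *Does a method that only follows its own derivative estimate ever learn the true derivative?*

The difficulty is circular. The model learns only where the iterates go, and they go only where the model sends them. They could settle on a surface whose normal derivative is never observed, and converge to a point that is stationary for the model alone. This does happen with a zero prior mean and initial points in a hyperplane. A proof of convergence must exclude every other surface, including curved ones that depend on the entire future of the run.

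We do so for exact values, the SE kernel and random scalar learning rates. Our results are the following.

*(a)* With at least $d+1$ random initial points, a bounded trajectory almost surely determines the objective everywhere, even if it converges to a single point (Sec. 3.1). The number $d+1$ cannot be lowered.

*(b)* Under a step-size condition, ZoRD converges linearly to a true stationary point. At a local minimizer, each query asymptotically earns the contraction guaranteed for $V$ steps of exact gradient descent (GD), where $V$ is the number of virtual updates (Sec. 3.2).

*(c)* Under the same condition, the trajectory learns the derivative on every ball as fast as the best design for that ball, up to a constant in the exponent (Sec. 3.2).

The random learning rates change only the lengths of the steps. They add no direction, and they cannot leave the hyperplane in the example above. Related work is discussed in Appx. A.

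## 2 Preliminaries

### 2.1 Problem Setup

Let $d\ge2$ and $f\sim\mathcal{GP}(\mu_0,k)$ on $\mathbb R^d$, where
$$k(x,x')=e^{-\|x-x'\|^2/2},\qquad \mu_0(x)=\tfrac{\lambda}{2}\|x\|^2,\qquad \lambda\ge0 .$$
The choice $\lambda=0$ gives the zero mean used by Shu et al. A query at $x$ returns $f(x)$ exactly.

After $t$ queries, $\mu_t$ denotes the posterior mean and $\partial\sigma_t^2(x)$ the posterior covariance matrix of $\nabla f(x)$. We measure the actual and the predicted error together:
$$\mathrm{err}_t(x)\triangleq\|\nabla f(x)-\nabla\mu_t(x)\|+\|\partial\sigma_t^2(x)\|^{1/2}.$$

### 2.2 ZoRD with Random Learning Rates

Fix $V\ge1$, $n_0\ge d+1$ and $0<\eta_-<\eta_+\le1$. The learning rates $\eta_{t,\tau}$ are i.i.d. uniform on $[\eta_-,\eta_+]$. The initial points have any joint density, so they may lie in an arbitrarily small ball. The rates, the initial points and $f$ are independent.

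> **Algorithm 1: ZoRD (Shu et al., 2023), without projection**
>
> 1. Query $x_1,\dots,x_{n_0}$.
> 2. For $t=n_0,n_0+1,\dots$:
>    - Set $x_{t,0}=x_t$.
>    - For $\tau=1,\dots,V$, set $x_{t,\tau}=x_{t,\tau-1}-\eta_{t,\tau}\nabla\mu_t(x_{t,\tau-1})$.
>    - Query $x_{t+1}=x_{t,V}$ and update the posterior.

We call the points $x_{t,\tau}$ *virtual iterates*.

## 3 Theoretical Analysis

### 3.1 Derivative Estimation Error

Our first result needs neither convergence of the iterates nor a relation between the learning rates and the curvature of $f$.

**Theorem 1** (The Trajectory Determines the Objective). *In the setting of Sec. 2, the following holds almost surely on the event $\sup_t\|x_t\|<\infty$. No nonzero entire function vanishes at all the queries. Consequently, $\mu_t\to f$ with all derivatives and $\mathrm{err}_t\to0$, uniformly on every bounded subset of $\mathbb R^d$.*

The proof (Appx. B.2) studies the set $M$ of common real zeros of all entire functions that vanish on the trajectory. It has three parts.

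1. Since the step lengths are random, $M$ contains a line and everything reachable from it by $d-1$ descent steps of any length on the limiting model. If $M\ne\mathbb R^d$, then $M$ contains a manifold that is invariant under short descent steps.
2. This manifold must be flat. Otherwise $f$ would solve a differential equation on a ruled manifold, and there are too few ruled manifolds for a GP sample to do so.
3. A proper flat contains only finitely many queries. If it nevertheless lies in $M$, then some normal derivative of $f$ has been learned at each of its points. Invariance says that all of these derivatives are zero, which has probability zero.

### 3.2 Convergence Analysis

Let $\mathcal A$ be the event that all virtual iterates lie in some compact convex set on which $\eta_+\|\nabla^2f\|<1$. This is the counterpart of the condition $\eta\le1/L_s$ in Thm. 3 of Shu et al.

**Theorem 2** (Convergence of ZoRD). *In the setting of Sec. 2, almost surely on $\mathcal A$, the iterates converge to a point $x^*$ with $\nabla f(x^*)=0$. There are random constants $c,C>0$ such that, for all large $t$,*

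*(a) $e^{-Ct}\le\|x_t-x^*\|\le e^{-ct}$;*

*(b) $\max_\tau \mathrm{err}_t(x_{t,\tau})\le\exp(-ct^{1+1/d})$;*

*(c) $\sup_{x\in B}\mathrm{err}_t(x)\le\exp(-ct^{1/d}\ln t)$ for any fixed ball $B$, with a threshold on $t$ that depends on $B$.*

*If $x^*$ is a local minimizer and $h$ is the smallest eigenvalue of $\nabla^2f(x^*)$, then*
$$\limsup_{t\to\infty}\frac1t\ln\|x_t-x^*\|\le\frac{V}{\eta_+-\eta_-}\int_{\eta_-}^{\eta_+}\ln(1-\eta h)\,d\eta .\tag{1}$$

By parts (a) and (b) of Thm. 2 (proof in Appx. B.3), the error *relative to* $\|\nabla f(x_t)\|$ decays faster than any exponential. The right side of (1) is the standard rate bound for $V$ steps of exact GD, with no loss of a factor $d$.

The next result (proof in Appx. B.4) gives a case in which the hypotheses hold, and shows what cannot be improved.

**Proposition 1** (Scope and Sharpness).

*(a) If $\lambda>0$ and $\lambda\eta_+\le1$, the iterates are almost surely bounded. For fixed $\lambda>0$ and a fixed initial law, $\mathbb P(\mathcal A)\to1$ as $\eta_+\to0$.*

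*(b) If $\lambda=0$ and only $n_0\le d$ initial points are used, then almost surely no limit point of the iterates is stationary for $f$.*

*(c) For every ball $B$ there is a constant $C$ such that any $t\ge2$ queries, exact or with Gaussian noise, satisfy $\sup_{x\in B}\|\partial\sigma_t^2(x)\|^{1/2}\ge\exp(-Ct^{1/d}\ln t)$.*

Part (c) matches Thm. 2(c) and rules out a uniform bound of order $r^t$ with $r<1$. Thus the exponential decay anticipated by Shu et al. fails over the domain, while a faster decay holds along the trajectory.

## 4 Conclusion

With exact values and the SE kernel, a bounded run of ZoRD with random step lengths learns the whole objective without exploratory queries. Under a step-size condition, it asymptotically behaves as exact GD.

We give no bound on the time at which these asymptotics set in. The proofs use analyticity, exact arithmetic and the full history. They do not cover constant learning rates, projections, Matérn kernels, or a dynamically chosen $V$. When $\lambda=0$, boundedness of the run remains a hypothesis.

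## Appendix A Related Work

The algorithm and the question are due to Shu et al. (2023). The closest convergence theory that we know in the literature is that of Wu et al. (2023), for the method of Müller et al. (2021). That method also descends $\mu_t$, but it first queries a batch chosen to reduce $\partial\sigma_t^2$. Noise-free GP bandit guarantees use dense sampling (de Freitas et al., 2012), a variance bonus (Iwazaki, 2025), or additional random queries (Kim and Sanz-Alonso, 2024). Greedy contextual bandits can avoid exploration because their contexts provide diversity (Bastani et al., 2021), whereas ZoRD generates all of its own directions.

In derivative-free optimization, Jones (2001) illustrated how minimizing an interpolant can stall. Fasano et al. (2009) observed that a method without geometry steps can work well in practice. Scheinberg and Toint (2010) showed that geometry cannot be ignored in the worst case. Recent analyses use random subspaces (Menickelly, 2023) or geometry corrections (Chaudhry et al., 2026).

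It is known that, for the SE kernel, a convergent sequence of queries can remove the uncertainty far away (see Yarotsky, 2013). In one dimension this follows from the identity theorem. For $d\ge2$ the sequence may lie on an analytic surface, and Thm. 1 excludes this for ZoRD.

Our proofs borrow the interpolation determinant (Bombieri and Pila, 1989), Bulinskaya's covering argument (see Azaïs and Wschebor, 2009), and the dimension count behind Thom's jet transversality. The use of Cramer's rule in Lemma B.7 is a classical device from commutative algebra.

## Appendix B Proofs

### B.1 Preparation

The constants $c,C>0$ may change between occurrences. We write $\mathbb B(a,\rho)$ for a ball in $\mathbb C^d$. Let $T^\mu_\eta(x)=x-\eta\nabla\mu(x)$. For a vector $\eta$, the symbol $T^\mu_\eta$ denotes the composition of the corresponding steps.

**The posterior.** The reproducing kernel Hilbert space $\mathcal H$ of $k$ has the orthonormal basis $b_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$. We have $f=\mu_0+\sum_\alpha\xi_\alpha b_\alpha$ with i.i.d. standard normal $\xi_\alpha$. For entire $g$, define
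$$\|g\|_*\triangleq\sup_{z\in\mathbb C^d}e^{-2\|z\|^2}\big(|g(z)|+\|\nabla g(z)\|\big).$$
Since $|b_\alpha(z)|\le2^{-|\alpha|/2}e^{3\|z\|^2/2}$, Cauchy's estimate gives $\sum_\alpha\|b_\alpha\|_*<\infty$. So $f$ is entire, $\|f\|_*$ has all moments, and $\|g\|_*\le C\|g\|_{\mathcal H}$.

Let $\mathcal F_t$ be the history up to the observation of $f(x_t)$. For $t\le\infty$, let $I_t\subset\mathcal H$ consist of the functions vanishing at the first $t$ queries. Given $\mathcal F_t$, the function $f$ is Gaussian with mean $\mu_t$, and its covariance is the reproducing kernel of $I_t$. In particular,
$$\|\partial\sigma_t^2(x)\|^{1/2}=\sup\{\|\nabla g(x)\|:g\in I_t,\ \|g\|_{\mathcal H}\le1\}.\tag{2}$$

Martingale convergence in Banach spaces gives $\|\mu_t-\mu_\infty\|_*\to0$ almost surely, where $\mu_\infty=\mathbb E[f\mid\mathcal F_\infty]$. The Gaussian description extends to $t=\infty$ by convergence of conditional characteristic functions.

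At a new query, $\mu_{t+1}=\mu_t+z_{t+1}\phi_{t+1}$. Here $\|\phi_{t+1}\|_{\mathcal H}=1$, the function $\phi_{t+1}$ is determined before $f(x_{t+1})$ is seen, and $z_{t+1}$ is a fresh standard normal variable.

**Two facts from complex analysis** (see Ransford, 1995).

**(F1)** The two-constants theorem gives the following. For each interval $J\subset[-1,1]$ there is $C_J$ such that, if $h$ is holomorphic with $|h|\le1$ on $|\zeta|<2$ and $\zeta_0\in[-1,1]$, then $|h|\ge|h(\zeta_0)|^{C_J}$ on at least half of $J$.

Applied one coordinate at a time, the theorem also gives $c=c(d)$ with the following property. Let $a$ be real, let $\rho\le c$, and let $g$ be holomorphic with $|g|\le1$ on $\mathbb B(a,1)$. If $|g|\le\varepsilon$ at the real points of $\mathbb B(a,\rho)$, then $|g|\le\varepsilon^c$ on $\mathbb B(a,\rho)$.

**(F2)** By Hadamard's theorem, $\ln\sup_{\mathbb B(a,\rho)}|g|$ is convex in $\ln\rho$.

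**Lemma B.1** (Small Values). *Let $\Theta$ be a compact smooth $p$-dimensional manifold, possibly with corners, and let $Y:\Theta\to\mathbb R^q$ be random. Suppose the vectors $Y(\theta)$ have uniformly bounded densities and the Lipschitz constant of $Y$ has all moments. Then $\mathbb P(\min_\Theta\|Y\|\le s)=O(s^{q-p-1/2})$ as $s\to0$.*

*Proof.* We may assume $p\ge1$. Outside an event of probability $O(s^q)$, the Lipschitz constant is at most $s^{-1/(2p)}$. Take a net of mesh $s^{1+1/(2p)}$ with $O(s^{-p-1/2})$ points. Each net point has $\|Y\|\le2s$ with probability $O(s^q)$. ∎

Finitely many distinct partial derivatives of $f$, at any given points, are jointly nondegenerate because $k$ has a positive spectral density. Apply Lemma B.1 to $Y(x,u)=(\nabla f(x),\nabla^2f(x)u)$ with $\|u\|=1$. It shows that, almost surely, all stationary points of $f$ are nondegenerate.

### B.2 Proof of Theorem 1

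**Lemma B.2** (General Position). *Almost surely, the queries are distinct and every hyperplane contains only finitely many of them.*

*Proof.* Regard the initial points, the observed values and the learning rates as free parameters. For each $t\ge n_0$, we first find real parameters for which $x_1,\dots,x_{t+d}$ are distinct and $x_t,\dots,x_{t+d}$ are affinely independent.

Take $x_{n_0}=0$ and $x_i=ae_i$ for $i\le d$, with the other initial points distinct from these. Let all observed values be those of
$$\mu(x)=\mu_0(x)+\beta a^{-2}e^{a^2/2}\sum_{i=1}^d i\,k(x,ae_i).$$
Then $\mu_s=\mu$ for all $s\ge n_0$. Set all rates equal to a small $\epsilon$, and let $D=-\nabla\mu\cdot\nabla$. The $j$-th forward difference of the iterates at time $t$ is $(V\epsilon)^j(D^j\mathrm{id})(0)+O(\epsilon^{j+1})$. It therefore suffices to have
$$W\triangleq\det\big[(D\,\mathrm{id})(0),\dots,(D^d\mathrm{id})(0)\big]\ne0 .$$

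The quantity $W$ is a polynomial in $\beta$, and its coefficient of $\beta^{d(d+1)/2}$ is its value for $\lambda=0$ and $\beta=1$. In that case, put $w=ax$ and let $a\to\infty$. The gradient flow tends to $\dot w_i=-ie^{w_i}$, with locally uniform convergence of all derivatives of the vector field. The $j$-th time derivative of $w_i$ at the origin is then $(-1)^j(j-1)!\,i^j$. These numbers form a nonsingular Vandermonde matrix after rescaling. So $W\neq0$ for suitable $a$ and $\beta$.

Now allow complex parameters. The iterates are holomorphic as long as the successive kernel matrices are invertible. By the example, each new invertibility condition removes a proper analytic subset, so the parameter domain stays open and connected. A nonzero holomorphic function on such a domain vanishes only on a null set of real points.

By induction, the actual parameters have a joint density and the actual queries are distinct. Indeed, the value at a new point has a conditional density. The same reasoning shows that $x_t,\dots,x_{t+d}$ are almost surely affinely independent for every $t\ge n_0$.

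Finally, suppose a hyperplane contains infinitely many queries. Their affine hull is spanned by at most $d$ of them, and there are countably many choices for those indices. Fix one choice, and a nonconstant affine function $A$ that is determined by those points and vanishes on them. By the preceding paragraph, $A(x_s)\ne0$ at some later time $s$. If $A(y)\neq0$, then $A(y-\eta v)=0$ for at most one $\eta$. So $A$ is almost surely nonzero at all subsequent iterates, a contradiction. ∎

In particular, $\ell_t\triangleq\|\nabla\mu_t(x_t)\|>0$. Put $L_t=\ln(1/\ell_t)$.

**Localization.** Fix an integer $R$, and let
$$\mathcal E_t=\{\max_{s\le t}\|x_s\|\le R,\ \|\mu_t\|_*\le R\}.$$
It suffices to work on $\bigcap_t\mathcal E_t$, since these events exhaust the bounded runs as $R\to\infty$.

Choose a deterministic $R'\ge R+2$ with the following property. Any $dV$ steps from a point of norm at most $R$ stay in $\mathbb B(0,R')$, provided the rates are complex of modulus at most 2 and the models have the form $\mu+\phi$ with $\|\mu\|_*\le R$ and $\|\phi\|_{\mathcal H}\le2d$. Here $\phi$ may have complex coefficients.

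Let $\mathcal G_t$ be the set of holomorphic $g$ on $\mathbb B(0,R')$ with $|g|\le1$ and $g(x_1)=\dots=g(x_t)=0$. Define
$$U_t\triangleq\max\big\{|g(T^{\mu_t}_\eta(x_t))|:g\in\mathcal G_t,\ \eta\in[0,1]^d\big\}.$$
By Montel's theorem, the maximum is attained and is upper semicontinuous in the data. Thus $U_t$ is $\mathcal F_t$-measurable. It measures the uncertainty on the set that the current model can reach in $d$ steps.

**Lemma B.3** (Reachable Uncertainty Is Observed). *There are deterministic $C_0,p_0>0$ such that, on $\mathcal E_t$,*
$$\mathbb P\Big(\max_{g\in\mathcal G_t}|g(x_{t+d})|\ge U_t^{C_0}\ \Big|\ \mathcal F_t\Big)\ge p_0 .$$

*Proof.* Condition on $\mathcal F_t$. Let $g$ and $\eta^\circ$ attain $U_t$, and pad $\eta^\circ$ with zeros to length $dV$. On the way to $x_{t+d}$, the run reveals in order
$$\eta_{t,1},\dots,\eta_{t,V},\ z_{t+1},\ \eta_{t+1,1},\dots,\eta_{t+d-1,V}.$$
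At each stage, define a *forecast* as follows. Start at the present virtual iterate, freeze the present posterior mean, and take the remaining steps with the corresponding entries of $\eta^\circ$. The first forecast has $|g|=U_t$, and the last forecast is $x_{t+d}$.

Let $\zeta$ be the next variable to be revealed. The value of $g$ at the next forecast is a function $h(\zeta)$ determined by the past. Because the forecast freezes the model, $h$ involves no later innovation $\phi_s$. Hence $h$ is holomorphic and bounded by one on $|\zeta|<2$.

The present forecast corresponds to $\zeta=\zeta_0$, where $\zeta_0$ is an entry of $\eta^\circ$ for a rate and $\zeta_0=0$ for a normal variable. By (F1), $|h(\zeta)|\ge|h(\zeta_0)|^C$ with conditional probability bounded below. There are fewer than $d(V+1)$ stages, and the claim follows. ∎

Call $t$ a *success* if the event in Lemma B.3 occurs or $\mathcal E_t$ fails. This event lies in $\mathcal F_{t+d}$.

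**Lemma B.4** (Interpolation Determinant). *There are deterministic $c,n_1$ such that the following holds on $\bigcap_t\mathcal E_t$. Let $t_1<\dots<t_n$ be successes at least $d$ apart, with $n\ge n_1$. Suppose all $x_{t_i+d}$ are within $\delta\le1/2$ of a point $a$ with $\|a\|\le R$. Then $\min_iU_{t_i}\le\delta^{cn^{1/d}}$.*

*Proof.* Let $g_i\in\mathcal G_{t_i}$ witness the $i$-th success. The matrix $[g_i(x_{t_j+d})]$ is triangular, so its determinant has modulus at least $\prod_iU_{t_i}^{C_0}$.

Let $q=\lfloor(n/2)^{1/d}\rfloor$, and replace each $g_i$ by its Taylor polynomial of degree less than $q$ at $a$. This changes each entry by at most $2\delta^q$ and leaves a matrix of rank at most $n/2$. Thus at least $n/2$ singular values are at most $2n\delta^q$, and all are at most $n$. The determinant has modulus at most $(2n)^n\delta^{qn/2}$. Compare the two bounds. ∎

Split time into windows $[jnd,(j+1)nd]$. Call a window *lucky* if the $n$ times $jnd+id$, $0\le i<n$, are all successes. Given its past, a window is lucky with probability at least $p_0^n$.

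Call $t$ *$K$-good* if $U_t\le\min(\ell_t,1/2)^K$.

**Lemma B.5** (Good Times). *Almost surely on $\bigcap_t\mathcal E_t$, there are infinitely many $K$-good times for every $K$. If $\ell_t\to0$, then also $L_t=O(t)$.*

*Proof.* First suppose that $\ell_t\ge\gamma$ infinitely often, for some rational $\gamma>0$. Apply the conditional Borel–Cantelli lemma in each residue class modulo $d$. It shows that infinitely many of these times are successes. By compactness, infinitely many of the corresponding points $x_{t+d}$ lie in one ball of radius $1/2$. Lemma B.4, with $n$ large, then gives arbitrarily late $K$-good times.

Now suppose $\ell_t\to0$. We first bound how fast $\ell_t$ can fall. Consider a step from $y$ with $v=\nabla\mu_t(y)$ small, and put
$$\psi(\eta)=v\cdot\nabla\mu_t(y-\eta v)/\|v\|^2 .$$
Then $\psi(0)=1$ and $|\psi''|\le C\|v\|\le1/4$ on $[0,1]$. If $|\psi'(0)|\le1/2$, then $\psi\ge1/4$ there. Otherwise $|\psi'|\ge1/4$ there. In both cases $\mathbb P(|\psi(\eta)|\le\gamma)\le C\gamma$. The new gradient norm lies between $|\psi(\eta)|\,\|v\|$ and $C\|v\|$.

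A posterior update replaces the gradient $v$ by $v+z\nabla\phi$. Its norm is at least $|1+zb|\,\|v\|$ for a number $b$ fixed in advance. Moreover, $\mathbb P(|1+zb|\le\gamma)\le C\gamma$ uniformly in $b$.

Therefore $(L_{t+1}-L_t)_+$ has uniformly exponential conditional tails whenever $\mathcal E_t$ holds and $\ell_t$ is below a deterministic threshold. The martingale law of large numbers gives
$$\sum_{t\le T}(L_{t+1}-L_t)_+=O(T).$$
In particular $L_t=O(t)$.

Since $L_t\to\infty$, the upward variation of $\ln L_t$, counted from a late time up to $T$, is $o(T)$. As $\ln L_t$ is eventually positive, its total variation is $o(T)$ too. Lucky windows have positive lower density. So there are infinitely many lucky windows in which $L_t\in[\Lambda,2\Lambda]$ for some $\Lambda$.

In a late such window, all iterates are within $Cnd\,e^{-\Lambda}\le e^{-\Lambda/2}$ of the first. Lemma B.4 gives a time with $U_t\le\ell_t^{cn^{1/d}/4}$. Take $n$ large. ∎

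We next describe the sets on which the limiting model could trap the iterates. For a submanifold $N$, let $\nabla_Nf$ be the tangential part of $\nabla f$.

**Lemma B.6** (No Curved Traps). *Almost surely, $f$ has the following property. Let $N\subset\mathbb R^d$ be a connected analytic submanifold of dimension $m$, with $2\le m<d$. Suppose $v=\nabla_Nf$ is nowhere zero, and $x+sv(x)\in N$ for all small $|s|$, locally uniformly in $x\in N$. Then $N$ is an open subset of an affine subspace.*

*Proof.* Suppose the second fundamental form $\mathrm{II}$ of $N$ is nonzero at some point. Take a hypersurface of $N$ through this point, transverse to $v$, and follow the lines in direction $v$. This gives a chart
$$X(w,s)=a(w)+s\,b(w),\qquad w\in\mathbb R^{m-1}.$$
Let $F=f\circ X$. Since $N$ contains a segment in direction $v$ through each point, $\mathrm{II}(v,v)=0$.

Choose a Cartesian component of $\mathrm{II}$ that is nonzero at the base point. Let $B$ be its matrix in the chart, and let $G=DX^\top DX$. Then
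$$\nabla F^\top Q\,\nabla F=0,\qquad Q\triangleq G^{-1}BG^{-1},\qquad Q(0)\ne0 .$$
If $Q\nabla F\not\equiv0$, recenter the chart at a point where it is nonzero. This preserves the form of $X$. If $Q\nabla F\equiv0$, use instead a row of that linear equation which is nonzero at the origin.

In both cases $F$ solves $\Psi(DX,D^2X,\nabla F)=0$, where $\Psi$ belongs to a fixed finite list of rational functions. At the origin, the derivative of $\Psi$ with respect to some $\partial_iF$ is nonzero.

Differentiate this equation repeatedly. Use induction on the total order, and then on the number of $i$-derivatives. The order-$J$ jet of $F$ at the origin is then a rational function of three kinds of data:

- the order-$(J+1)$ jets of $a$ and $b$;
- the number $\partial_iF(0)$;
- the derivatives $\partial^\alpha F(0)$ with $\alpha_i=0$ and $|\alpha|\le J$.

These are $O(J^{m-1})$ parameters.

Since $X$ is an immersion, prescribing the $J$-jets of $X$ and $f\circ X$ imposes $\binom{J+m}{m}$ independent linear conditions on the $J$-jet of $f$. The latter jet therefore lies in a deterministic semialgebraic set of codimension at least
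$$\binom{J+m}{m}-O(J^{m-1}).$$
Fix $J$ so that this exceeds $d$. Cover the set by countably many smooth images $\chi(\theta)$ of compact cubes, each of dimension at most that of the set. Apply Lemma B.1 to the $J$-jet of $f$ at $x$ minus $\chi(\theta)$. Almost surely, the jet avoids the set at every $x$. ∎

Let $M$ be the set of common real zeros of all entire functions vanishing at all the queries. The function $f-\mu_\infty$ is one of these, so $f=\mu_\infty$ on $M$.

**Lemma B.7** (No Flat Traps). *Almost surely, there is no affine subspace $E\subset M$ with $1\le\dim E<d$ such that $\nabla\mu_\infty$ is tangent to $E$ at every point of $E$.*

*Proof.* Suppose $E$ exists. Use orthogonal coordinates $(w,y)$ with $E=\{y=0\}$ and $y\in\mathbb R^\nu$.

*At each $x\in E$, some nonzero normal derivative has zero variance given $\mathcal F_\infty$.* Otherwise there are $g_1,\dots,g_\nu\in I_\infty$ whose $y$-gradients at $x$ are independent. They vanish on $E\subset M$, so
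$$g_i(w,y)=\sum_jA_{ij}(w,y)\,y_j,\qquad A_{ij}(w,y)=\int_0^1\partial_{y_j}g_i(w,sy)\,ds .$$
The functions $A_{ij}$ are entire, and $\det A(x)\ne0$. At a query outside $E$ we have $Ay=0$ with $y\neq0$, so $\det A=0$ there.

By Lemma B.2, only finitely many queries lie in $E$. Multiply $\det A$ by the product of the squared distances to those queries. The result is entire and vanishes at every query, but it does not vanish identically on $E$. This contradicts $E\subset M$.

*Such learned derivatives cannot all be zero.* Fix $\nu$. Let $\theta=(a,O)$ range over $\Theta$, the product of a closed ball of integer radius and the orthogonal group. Put $p=\dim\Theta$ and $q=p+1$. Define
$$Y(\theta)=\big(Oe_i\cdot\nabla f(a+jOe_1)\big)_{d-\nu<i\le d,\ 1\le j\le q}\in\mathbb R^{\nu q}.$$
Let $\pi_s=\mathbb P(\min_\Theta\|Y\|\le s\mid\mathcal F_\infty)$. Lemma B.1 gives $\mathbb E\pi_s=O(s^{\nu q-q+1/2})$. By Fatou's lemma, along any fixed sequence $s\to0$,
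$$\liminf\ s^{-(\nu q-q)}\pi_s=0\quad\text{almost surely}.\tag{3}$$

Now fix a history for which $E$ exists. For a large enough ball, some $\theta_0\in\Theta$ satisfies $E=a+O(\mathbb R^{d-\nu}\times\{0\})$. Under the conditional law, $Y(\theta_0)$ is Gaussian. Its mean is zero because $\nabla\mu_\infty$ is tangent to $E$. Its rank is at most $\nu q-q$, since each of the $q$ points contributes a direction of zero variance. Hence $\pi_s\ge cs^{\nu q-q}$ for small $s$, which contradicts (3). ∎

For $\bar x\in\mathbb R^d$ and a unit vector $u$, define
$$\Phi(s,\eta')=T^{\mu_\infty}_{\eta'}(\bar x+su),\qquad(s,\eta')\in\mathbb R\times\mathbb R^{d-1}.\tag{4}$$

**Lemma B.8** (Full Rank). *Almost surely, for every $(\bar x,u)$ such that the image of $\Phi$ lies in $M$, we have $\det D\Phi\not\equiv0$.*

*Proof.* Let $\Phi_j$ be $\Phi$ with its last $d-j$ arguments set to zero, and let $r_j$ be its maximal rank. Then $r_1=1$ and $r_j\le r_{j+1}\le r_j+1$. Suppose $r_d<d$, and take the least $m$ with $r_{m+1}=r_m$. Then $r_m=m<d$.

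Let $v=\nabla\mu_\infty$. If $m=1$, then $v$ is tangent to the line $\bar x+\mathbb Ru\subset M$, contrary to Lemma B.7.

If $m\ge2$, then $v$ is not identically zero on that line. By analyticity, there is $\theta$ at which $\Phi_m$ has rank $m$ and $v(\Phi_m(\theta))\ne0$. The map $\Phi_{m+1}$ has constant rank $m$ near $(\theta,0)$. By the constant rank theorem, the two maps have the same local image, an analytic $m$-manifold $N\subset M$.

It follows that $x-\eta v(x)\in N$ for $x\in N$ near $\Phi_m(\theta)$ and small $|\eta|$. So $v$ is tangent to $N$. Since $f=\mu_\infty$ on $N$, we get $v=\nabla_Nf$.

By Lemma B.6, a small piece of $N$ is open in an affine subspace $E$. By analyticity, $E\subset M$ and $v$ is tangent to all of $E$. This contradicts Lemma B.7. ∎

**Proof of Theorem 1.** Write $\bar\ell_t=\min(\ell_t,1/2)$ and $u_t=-\nabla\mu_t(x_t)/\ell_t$, and define
$$\Phi^{(t)}(s,\eta')=T^{\mu_t}_{\eta'}(x_t+su_t),\qquad P_t=[0,\bar\ell_t]\times[0,1]^{d-1}.$$
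Every sequence of times tending to infinity has a subsequence along which $x_t$ and $u_t$ converge. Along it, $\Phi^{(t)}$ converges locally uniformly on $\mathbb C^d$ to a map of the form (4).

We use one elementary observation.

**(★)** *If entire functions $G_j$ converge locally uniformly to $G$, and $|G_j|\le C\bar\ell_{t_j}^{\,j}$ on $P_{t_j}$, then $G\equiv0$.*

To see this, fix $q$ and $\eta'\in[0,1]^{d-1}$. Take the $q$-th forward difference quotient in $s$ at zero, with spacing $\bar\ell_{t_j}^{\sqrt j}$. It tends to $\partial_s^qG(0,\eta')$, and it is at most $C2^q\bar\ell_{t_j}^{\,j-q\sqrt j}\to0$. So all these derivatives vanish.

By Lemma B.5, choose $j$-good times $t_j\to\infty$ along which $\Phi^{(t_j)}\to\Phi$. Let $g$ be entire and vanish at all the queries. A fixed nonzero multiple of $g$ belongs to every $\mathcal G_t$, so $|g\circ\Phi^{(t_j)}|\le CU_{t_j}$ on $P_{t_j}$. By (★), $g\circ\Phi\equiv0$.

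Thus the image of $\Phi$ lies in $M$. By Lemma B.8, $M$ has an interior point, so every such $g$ is zero. In particular, $\mu_\infty=f$ and $I_\infty=\{0\}$. The convergence of derivatives follows from Cauchy's estimates, and that of $\partial\sigma_t^2$ from Dini's theorem. ∎

### B.3 Proof of Theorem 2

We work on $\mathcal A\cap\bigcap_t\mathcal E_t$. Constants may now depend on the run.

**Convergence.** Consider a virtual step $y'=y-\eta(\nabla f(y)+\epsilon)$. By Thm. 1, $\epsilon\to0$ along the run. The step-size condition gives
$$f(y')\le f(y)-\tfrac\eta2\|\nabla f(y)\|^2+\tfrac\eta2\|\epsilon\|^2 .\tag{5}$$
The compact set contains finitely many stationary points, as they are nondegenerate.

Suppose the values of $f$ along the virtual iterates do not converge. Then they cross some noncritical level upwards infinitely often. At those steps, (5) forces $\nabla f(y)\to0$ and $y'-y\to0$. This produces a stationary point on that level, a contradiction.

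So the values converge, and (5) gives $\nabla f(y)\to0$. The steps tend to zero and the possible limit points are finite in number. Hence the virtual iterates converge to one stationary point $x^*$, and $\ell_t\to0$.

**Contraction above the error.** Let $\delta_t=\sup_{s\ge t}\|\nabla\mu_s(x^*)\|$. For large $t$, list the virtual iterates from $x_t$ onwards as $y_0,y_1,\dots$. Put $w_i=\|y_i-x^*\|$ and $F_i=f(y_i)-f(x^*)$.

The Hessians of $\mu_s$ converge locally uniformly to that of $f$. So the gradient error at $y_i$ is at most $\delta_t+o(1)w_i$, as $t\to\infty$. By (5) and nondegeneracy,
$$F_{i+1}\le F_i-cw_i^2+C\delta_t^2,\qquad|F_i|\le Cw_i^2 .$$

If $F_i<-C'\delta_t^2$ with $C'$ large, the sequence $F$ is nonincreasing from then on, contrary to $F_i\to0$. Thus $F_i\ge-C'\delta_t^2$ for all $i$. The displayed inequalities now give $F_{i+1}\le(1-c)F_i+C\delta_t^2$ and $cw_i^2\le F_i+C\delta_t^2$. Therefore
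$$w_i\le C(e^{-ci}w_0+\delta_t).\tag{6}$$
The strict step-size condition and nondegeneracy also give
$$cw_i-\delta_t\le w_{i+1}\le Cw_i+\delta_t,\qquad c\|x_s-x^*\|-\delta_t\le\ell_s\le C\|x_s-x^*\|+\delta_t\quad(s\ge t).\tag{7}$$

**The reachable set contains a ball.** There is an integer $j\ge1$ such that
$$\max_{P_t}|\det D\Phi^{(t)}|\ge\ell_t^{\,j}\quad\text{for all large }t .$$
Otherwise (★) would give a map (4) with $\det D\Phi\equiv0$. This contradicts Lemma B.8, since $M=\mathbb R^d$.

The first two derivatives of $\Phi^{(t)}$ are uniformly bounded on $P_t$. So $P_t$ contains a ball of radius $c\ell_t^{\,j}$ on which the determinant has modulus at least $\ell_t^{\,j}/2$. By the inverse function theorem, $\Phi^{(t)}(P_t)$ contains a real ball of radius $\ell_t^\kappa$, where $\kappa=2j+1$. Its center $a_t$ is within $C\ell_t$ of $x_t$. By (F1),
$$|g|\le U_t^{\,c}\quad\text{on }\mathbb B(a_t,\ell_t^\kappa),\qquad g\in\mathcal G_t.\tag{8}$$

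By (F2), $|g|\le U_t^{c/(2\kappa)}$ on $\mathbb B(a_t,\sqrt{\ell_t})$. A fixed multiple of $f-\mu_s$ belongs to $\mathcal G_t$ for every $s\ge t$. Hence, for every $K'\ge2$, there is $K$ with the following property. At all late $K$-good times, Cauchy's estimate gives
$$\|\nabla f-\nabla\mu_s\|\le\ell_t^{K'}\quad\text{on }\mathbb B(a_t,\sqrt{\ell_t}/2),\qquad s\ge t .$$
Evaluating at $x_t$ shows that $\|\nabla f(x_t)\|\asymp\ell_t$. Consequently $x^*$ lies in this ball, and
$$\|x_t-x^*\|\asymp\ell_t,\qquad\delta_t\le\ell_t^{K'}.\tag{9}$$

**One good time produces the next.** For integers $K$ and $\Lambda$, let $\tau_\Lambda$ be the first $K$-good time with $L_t\in[\Lambda,\Lambda+1)$. This is a stopping time, and $\tau_\Lambda\to\infty$ as $\Lambda\to\infty$.

Given $\tau_\Lambda<\infty$, the probability that $[\tau_\Lambda+\Lambda,\tau_\Lambda+2\Lambda]$ contains no lucky window is at most $(1-p_0^n)^{\Lambda/(nd)-2}$. This is summable in $\Lambda$. So almost surely, for all integers $K$ and $n$, such a window exists for every large $\Lambda$ with $\tau_\Lambda<\infty$.

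Choose $K'$, and then $K$, so large that the $\delta$ terms in (6) and (7) are negligible during the $2\Lambda$ iterations after $\tau_\Lambda$. This is possible by (9), because the lower bound in (7) loses only a factor $e^{-C\Lambda}$ in that time.

In the lucky window, the quantities $\ell_t$ and $\|x_t-x^*\|$ are then all comparable, with constants depending on $n$. Also $L_t\in[(1+c)\Lambda,C\Lambda]$ there. If $n$ is large enough in terms of $K$, Lemma B.4 gives a $K$-good time in this window. Thus there is an integer $\Lambda'$ with
$$(1+c/2)\Lambda\le\Lambda'\le C\Lambda,\qquad\tau_{\Lambda'}\le\tau_\Lambda+2\Lambda .$$

Lemma B.5 supplies an arbitrarily large starting level. Iterating gives geometrically increasing levels $\Lambda_j$, with bounded ratios, such that $\tau_{\Lambda_j}\le C\Lambda_j$. By (6), (7) and (9), all virtual iterates after $\tau_{\Lambda_j}$ are within $Ce^{-\Lambda_j}$ of $x^*$, and $\ell_t\le Ce^{-\Lambda_j}$ at those times. Together with $L_t=O(t)$, this gives
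$$\max_\tau\|x_{t,\tau}-x^*\|\le e^{-ct},\qquad e^{-Ct}\le\ell_t\le e^{-ct}\tag{10}$$
for all large $t$.

**The rates.** By the martingale law of large numbers, $[t/2,t]$ eventually contains at least $ct$ successes at multiples of $d$. By (10) and Lemma B.4, one of them satisfies $U_s\le\exp(-ct^{1+1/d})$.

Let $g$ be entire, with $\|g\|_*\le1$ and $g(x_1)=\dots=g(x_t)=0$. By (8) and (10), there is $a$, independent of $g$ and within $e^{-ct}$ of $x^*$, such that
$$|g|\le\exp(-ct^{1+1/d})\quad\text{on }\mathbb B(a,e^{-Ct}).$$

We apply (F2) twice.

- Take the radii $e^{-Ct}$, $e^{-c't}$ and $1$, with $c'$ small. The inner ball has constant weight. So $|g|\le\exp(-ct^{1+1/d})$ on $\mathbb B(a,e^{-c't})$, whose inner half contains all $x_{t,\tau}$.
- Take the radii $e^{-Ct}$, $\rho$ and $t^{1/(4d)}$, with $\rho$ fixed. For large $t$ the inner ball has weight at least $c\ln t/t$, and $\ln|g|\le Ct^{1/(2d)}$ on the outer ball. So $|g|\le\exp(-ct^{1/d}\ln t)$ on $\mathbb B(a,\rho)$.

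Cauchy's estimates transfer both bounds to $\nabla g$, with smaller constants $c$. Apply them to fixed multiples of $f-\mu_t$ and of the functions in (2). This proves (b) and (c).

Part (b) and (10) give $\|\nabla f(x_t)\|\ge e^{-Ct}$, which completes (a). They also show, step by step within each iteration, that the gradient error is $o(\|y-x^*\|)$ at every virtual iterate $y$. At a local minimizer, each step therefore satisfies
$$\|y'-x^*\|\le(1-\eta h+o(1))\,\|y-x^*\| .$$
The law of large numbers for the learning rates gives (1). ∎

### B.4 Proof of Proposition 1

*(a)* Let
$$Z=\sup_{x\in\mathbb R^d}\frac{\|\nabla(f-\mu_0)(x)\|}{\sqrt{1+\|x\|}} .$$
By stationarity and the Gaussian tails of suprema on unit cubes, $\mathbb EZ<\infty$. Put $Z^*=\sup_t\mathbb E[Z\mid\mathcal F_t]$. Doob's inequality gives $\mathbb P(Z^*>s)\le\mathbb EZ/s$, whatever the learning rates are.

Every step satisfies
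$$\|y'\|\le(1-\eta\lambda)\|y\|+\eta Z^*\sqrt{1+\|y\|} .$$
The run thus stays in the centered ball of radius $\rho$, where $\rho$ is the least number with $\rho\ge\|x_{n_0}\|$ and $\lambda\rho\ge Z^*\sqrt{1+\rho}$. This radius is bounded in probability, uniformly in the learning rates. So is the supremum of $\|\nabla^2f\|$ on the ball. Both claims follow.

*(b)* We have $\nabla_xk(x,x_s)=(x_s-x)k(x,x_s)$. By induction, all iterates stay in the affine hull of the initial points. This subspace is independent of $f$ and has dimension less than $d$. By Lemma B.1 with $Y=\nabla f$, it almost surely contains no stationary point.

*(c)* Noise only increases the posterior covariance, so consider exact values. The covariance is translation invariant, so we may center $B$ at the origin.

Let $n=\lceil(t+2)^{1/d}\rceil$. Some nonzero polynomial $P=\sum_\alpha c_\alpha x^\alpha$, of degree less than $n$ in each variable, vanishes at the origin and at the $t$ queries. Normalize it so that $\max_\alpha|c_\alpha|=1$.

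The function $g=Pe^{-\|x\|^2/2}$ lies in $I_t$, and
$$\|g\|_{\mathcal H}^2=\sum_\alpha c_\alpha^2\,\alpha!\le e^{Cn\ln n}.$$
Lagrange interpolation on an equally spaced grid in a cube inside $B$ gives $\max_\alpha|c_\alpha|\le e^{Cn}\sup_B|P|$. Since $g(0)=0$, it follows that $\sup_B\|\nabla g\|\ge e^{-Cn}$. Now apply (2). ∎
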